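# OPTIMAL LOCAL CONVERGENCE RATES OF PARALLEL ALTERNATING SCHEMES IN THE TT FORMAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohwedder and Uschmajew proved that the alternating linear scheme (ALS) for convex problems in the tensor train (TT) format converges locally, with a factor $q_*<1$ per sweep, at full-rank minimizers whose Hessian has maximal rank. For tensors of order $d$, a sweep consists of $d$ consecutive local solves. Under the same assumptions, we determine how much can be gained by solving local problems simultaneously. We consider all schemes which, in each of $m$ rounds, solve any number of component and bond problems and form affine combinations of the results. Over all problems with $q_*\le q$, the best possible reduction of the linearized error in the energy norm is exactly $1/T_m(1/\mu)$. Here $T_m$ is the Chebyshev polynomial, and $\mu=\mu(d,q)$ is the largest eigenvalue of an explicit tridiagonal matrix. The lower bound is attained by a rank-one approximation problem of mode size $m+2$. The matching method is a Jacobi iteration with bond corrections. Given $q$, its stationary version converges locally at a rate smaller than $q$ per round, for every $d$.

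**Key words.** ALS, tensor train, local convergence, nonlinear Jacobi method, parallel complexity, lower bounds

**AMS subject classifications.** 15A69, 65F10, 65K10, 65Y05

## 1. Introduction

High-dimensional optimization problems are often treated by restricting them to tensors in the TT format [12]. The standard method for the restricted task is the alternating linear scheme [6], which optimizes the $d$ component tensors one at a time. Its local theory is due to Rohwedder and Uschmajew [14]. If the Hessian at a full-rank minimizer degenerates only along the orbit of equivalent representations, then one sweep contracts the linearized error by a factor $q_*<1$ in the energy norm.

Each of the $d$ steps of a sweep has to wait for its predecessor. The conclusions of [14] name the nonlinear Jacobi method as a parallelizable alternative, to which the same assumption should apply. This raises a quantitative question. If all that is known about a problem is that ALS contracts with a factor $q_*\le q$, how many rounds of simultaneous local solves are necessary, and how many suffice?

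Several parallel relatives of ALS have been proposed. They include real-space parallel DMRG [15], a parallel ALS for hierarchical tensors [1], block Jacobi preconditioners on the tangent space [8], and an additive two-level DMRG [5]. We know of no bound for such a method in terms of $q_*$ alone. The abstract comparison of additive and multiplicative methods [4] does not provide one, because the component spaces overlap and the sum of their projections always has the eigenvalue $d$. The analysis of overrelaxed ALS in [13] meets the same obstacle. It gives the optimal parameter for $d=2$, but for more components the eigenvalues of the Jacobi matrix are not controlled and the choice remains heuristic.

We answer the question exactly, for every order $d$, every $q$ and every number of rounds (Theorem 3.3). The lower bound concerns the linearized error. It allows arbitrarily many processors and unlimited memory, and scalar coefficients chosen with knowledge of both the problem and the initial error. The upper bound shows that one round can do more than the theorem of [14] guarantees for a whole sweep. The lower bound shows that this advantage disappears as $d\to\infty$.

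The proof starts from the observation that linearized ALS is also the Gauss–Seidel method for a *direct* decomposition of the tangent space. The Jacobi method for that decomposition is obtained by subtracting from each micro-step the solution of a small bond problem. The idea of combining component and bond problems is taken from projector splitting [9] and from the VUMPS algorithm [17]. We also use Chebyshev acceleration [3], the classical Chebyshev argument for lower bounds (cf. [10]), and a form of the Xu–Zikatanov identity [16]. The new steps are a sharp spectral inclusion (Lemma 3.4) and a family of problems on which no other combination of local solves does better than Chebyshev acceleration.

The paper is organized as follows. Section 2 recalls the setting and derives the direct decomposition. Section 3 contains the main theorem and the local convergence of the nonlinear iteration (Theorem 3.7). In Section 4 we show that the uncorrected Jacobi method can be slow even when $q_*=0$, and that a damped version of our method still converges if only neighboring components exchange data.

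## 2. ALS as a non-overlapping Gauss–Seidel method

### 2.1. Setting and main assumption

We use the notation of [14]. Let $d\ge2$, $r_0=r_d=1$ and $\overline{\mathcal U}=\prod_{i=1}^d\mathbb R^{r_{i-1}\times n_i\times r_i}$. A tuple $\mathbf U=(\mathbf U_1,\dots,\mathbf U_d)\in\overline{\mathcal U}$ represents the tensor
$$\tau(\mathbf U)(x_1,\dots,x_d)=U_1(x_1)\cdots U_d(x_d).$$
Products $A\mathbf U_i$ and $\mathbf U_iA$ with a matrix $A$ are taken slice by slice. The set $\mathcal U$ consists of those $\mathbf U$ for which $\tau(\mathbf U)$ has TT rank exactly $(r_1,\dots,r_{d-1})$.

The representations equivalent to $\mathbf U^*\in\mathcal U$ form an embedded manifold $\mathcal M$ of dimension $\sum_{i<d}r_i^2$. Its tangent space $T\mathcal M$ at $\mathbf U^*$ is the kernel of $\tau'(\mathbf U^*)$, and is spanned by the vectors
$$(0,\dots,0,\ \mathbf U^*_{i-1}A,\ -A\mathbf U_i^*,\ 0,\dots,0),\qquad A\in\mathbb R^{r_{i-1}\times r_{i-1}},\quad i=2,\dots,d. \tag{2.1}$$
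The maps $A\mapsto A\mathbf U_i^*$ are injective, and so is the restriction of $\tau'(\mathbf U^*)$ to each component. For these facts see [14, Section 2 and Proposition 3.2].

Let $J$ be a strictly convex $C^2$ functional on the tensor space, and let $j=J\circ\tau$.

MAIN ASSUMPTION. *The point $\mathbf U^*\in\mathcal U$ is a local minimizer of $j$, and*
$$\ker j''(\mathbf U^*)=T\mathcal M. \tag{MA}$$

A *problem* is a pair $(J,\mathbf U^*)$ with this property. The Hessian defines the energy seminorm $|\cdot|_E$ on $\overline{\mathcal U}$ and an inner product on
$$\mathcal H=\overline{\mathcal U}/T\mathcal M.$$
Orthogonality in $\mathcal H$ always refers to this inner product.

### 2.2. Micro-steps and bond steps

The *micro-step* $S_i$ replaces $\mathbf U_i$ by the minimizer of $j$ over the $i$-th component. For $i\ge2$, the *bond step* $B_i$ replaces $\mathbf U_i$ by $\hat A\mathbf U_i$, where
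$$\hat A=\operatorname*{argmin}_{A\in\mathbb R^{r_{i-1}\times r_{i-1}}}j(\mathbf U_1,\dots,\mathbf U_{i-1},A\mathbf U_i,\mathbf U_{i+1},\dots,\mathbf U_d).$$
We set $B_1=\mathrm{id}$. A bond problem is the restriction of the corresponding micro-problem to $r_{i-1}^2$ unknowns.

We identify the $i$-th component space with its image $\mathcal V_i$ in $\mathcal H$. Let $\mathcal B_i\subseteq\mathcal V_i$ be the subspace of all $A\mathbf U_i^*$ for $i\ge2$, and let $\mathcal B_1=\{0\}$. By (2.1),
$$\mathcal B_i\subseteq\mathcal V_{i-1}\cap\mathcal V_i,\qquad i=2,\dots,d. \tag{2.2}$$
Denote by $P_i$ and $\Pi_i$ the orthogonal projections onto $\mathcal V_i$ and $\mathcal B_i$. Then $Q_i=P_i-\Pi_i$ is the orthogonal projection onto $\mathcal W_i=\mathcal V_i\cap\mathcal B_i^\perp$.

PROPOSITION 2.1. *Near $\mathbf U^*$, the maps $S_i$ and $B_i$ are well-defined, are of class $C^1$, and fix the points of $\mathcal M$. Their derivatives at $\mathbf U^*$ induce the maps $I-P_i$ and $I-\Pi_i$ on $\mathcal H$.*

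*Proof.* The local problems are strictly convex, and by (MA) their Hessians at $\mathbf U^*$ are positive definite. Since $j'$ vanishes on $\mathcal M$, the first claim follows from the implicit function theorem.

For the bond step, $B_i'(\mathbf U^*)\mathbf H-\mathbf H$ lies in $\mathcal B_i$. The optimality condition says that $j'(B_i(\mathbf U))$ annihilates all directions $A\mathbf U_i$. Differentiating it and using $j'(\mathbf U^*)=0$ shows that $B_i'(\mathbf U^*)\mathbf H$ is orthogonal to $\mathcal B_i$. These two properties characterize $I-\Pi_i$. The argument for $S_i$ is the same. □

The linearized sweep is therefore $E=(I-P_d)\cdots(I-P_1)$. We call
$$q_*=|E|_E<1$$
the *ALS factor* of the problem. This is the rate in [14, Theorem 3.7]. The back-and-forth scheme of [6] has the linearization $E^*E$, whose spectral radius is exactly $q_*^2$. Rescalings act linearly on each component and preserve $j$, so all points of $\mathcal M$ satisfy (MA) with the same $q_*$.

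PROPOSITION 2.2. *Any complements of the spaces $\mathcal B_i$ in $\mathcal V_i$ form a direct decomposition of $\mathcal H$. In particular, $\mathcal H=\mathcal W_1\oplus\dots\oplus\mathcal W_d$. Moreover,*
$$E=(I-Q_d)\cdots(I-Q_1).$$

*Proof.* By (2.2) and induction, the first $i$ complements span $\mathcal V_1+\dots+\mathcal V_i$. Hence all of them span $\mathcal H$. Their dimensions add up to $\dim\overline{\mathcal U}-\sum_{i<d}r_i^2=\dim\mathcal H$, so the sum is direct.

Again by (2.2), we have $\Pi_i(I-P_{i-1})=0$. We may thus replace $P_i$ by $Q_i$ in $E$, successively for $i=d,\dots,2$. Finally, $P_1=Q_1$. □

### 2.3. The Gram matrix

Write the elements of $\mathcal H$ as $x=(x_1,\dots,x_d)$ with $x_i\in\mathcal W_i$, and equip these tuples with the product norm $\|x\|^2=\sum_i|x_i|_E^2$. Transposes and $\langle\cdot,\cdot\rangle$ refer to this norm. The energy then takes the form
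$$|x_1+\dots+x_d|_E^2=\langle Gx,x\rangle,\qquad G=I+L+L^T,$$
where $G_{ik}=Q_i|_{\mathcal W_k}$ and $L$ is strictly lower block triangular. In these coordinates, $Q_i$ keeps the $i$-th block of $Gx$ and sets the others to zero. By Proposition 2.2, $E$ is the Gauss–Seidel matrix $I-(I+L)^{-1}G$.

The next lemma restates the identity of [16] for this situation.

LEMMA 2.3. *Let $L$ be strictly lower block triangular, and set $G=I+L+L^T$ and $C=(I+L)^{-1}L$. Then*
$$\langle Gx,x\rangle=\|y\|^2-\|C^Ty\|^2\qquad\text{for }x=(I-C^T)y. \tag{2.3}$$
*Thus $G$ is positive definite if and only if $\|C\|<1$. In that case, $\|C\|$ is the energy norm of the Gauss–Seidel matrix. For $0<q<1$,*
$$\|C\|\le q\quad\Longleftrightarrow\quad\Big\|L-\frac{q^2}{1-q^2}I\Big\|\le\frac q{1-q^2}. \tag{2.4}$$

*Proof.* Let $M=I+L$. Then $M^{-1}=I-C$ and $G=MM^T-LL^T$. Hence $M^{-1}GM^{-T}=I-CC^T$, which is (2.3).

From $M+M^T-G=I$ we obtain, for $E=I-M^{-1}G$,
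$$\langle GEx,Ex\rangle=\langle Gx,x\rangle-\|M^{-1}Gx\|^2.$$
Therefore $1-|E|_E^2$ is the squared smallest singular value of $M^{-1}G^{1/2}$, and this equals $1-\|C\|^2$.

Finally, $\|C\|\le q$ means $LL^T\le q^2(I+L)(I+L)^T$. Completing the square gives (2.4). □

In particular, the Gram matrices with Gauss–Seidel factor at most $q$ form a convex set. The lower bound rests on this fact.

## 3. The optimal convergence rate of parallel schemes

### 3.1. Parallel schemes and the main result

DEFINITION 3.1 (parallel schemes). *The identity on $\overline{\mathcal U}$ is a scheme with zero rounds. A scheme with $m$ rounds is a finite affine combination, with real coefficients, of maps*
$$\Phi,\qquad S_i\circ\Phi,\qquad B_i\circ\Phi,$$
*where $i$ ranges over $1,\dots,d$ and $\Phi$ ranges over the schemes with $m-1$ rounds.*

In one round, any number of local problems may thus be solved, at any number of points computed earlier. The class contains ALS in any order, overrelaxation, damped Jacobi and multicolor methods, and their variants with momentum. Every scheme fixes $\mathbf U^*$. By Proposition 2.1, its derivative induces on $\mathcal H$ a noncommutative polynomial in the $P_i$ and $\Pi_i$, of degree at most $m$ and with constant term $I$.

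Fix $0<q<1$. Let $Z$ be the $d\times d$ matrix with ones on the first subdiagonal, and set
$$\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_d)=\operatorname{diag}(1,\,1+q^2,\dots,1+q^2,\,1).$$
Let $\mu=\mu(d,q)$ be the largest eigenvalue of the irreducible nonnegative matrix $q\Delta^{-1}(Z+Z^T)$. The Rayleigh quotient at $(1,\dots,1)$ and the row sums give
$$\frac{2q(d-1)}{d+(d-2)q^2}\ \le\ \mu\ <\ \frac{2q}{1+q^2}. \tag{3.1}$$
We further define
$$\rho=\frac{\mu}{1+\sqrt{1-\mu^2}},\qquad \Omega=\operatorname{diag}(\omega_1,\dots,\omega_d)=\frac{1-\mu^2}{1-q^2}\,\Delta,\qquad\gamma=\frac{1+q}{1-q}.$$
Since $\mu=2\rho/(1+\rho^2)$, inequality (3.1) implies $\rho<q$.

These quantities come from the Kac–Murdock–Szegő matrices $K_\pm=\big((\pm q)^{|i-k|}\big)_{i,k=1}^d$ [7]. The matrix $\Delta$ is the optimal diagonal scaling of their inverses in the sense of [2].

LEMMA 3.2. *The matrices $K_\pm$ have Gauss–Seidel factor $q$, and*
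$$(1-\mu)\Omega^{-1}\le K_+\le(1+\mu)\Omega^{-1}. \tag{3.2}$$
*There are $u,v\in\mathbb R^d$ with*
$$\langle u,v\rangle=1,\qquad K_\pm v=(1\pm\mu)u. \tag{3.3}$$

*Proof.* For $K_\pm$ we have $I+L=(I\mp qZ)^{-1}$. Hence $C=\pm qZ$, which has norm $q$. Direct multiplication shows that
$$(1-q^2)K_\pm^{-1}=\Delta\mp q(Z+Z^T).$$
Together with $-\mu\Delta\le q(Z+Z^T)\le\mu\Delta$, this gives (3.2). For (3.3), take $u$ with $q(Z+Z^T)u=\mu\Delta u$ and $\langle\Omega u,u\rangle=1$, and set $v=\Omega u$. □

THEOREM 3.3. *Let $d\ge2$, $0<q<1$ and $m\ge1$, and set*
$$\varepsilon_m=\frac1{T_m(1/\mu)}=\frac{2\rho^m}{1+\rho^{2m}}.$$

(i) *There is a scheme $\Phi$ with $m$ rounds, whose coefficients depend only on $d$, $q$ and $m$, such that*
$$|\Phi'(\mathbf U^*)|_E\le\varepsilon_m$$
*for every problem of order $d$ with $q_*\le q$. It solves $d$ micro-problems and $d-1$ bond problems per round.*

(ii) *There are a problem of order $d$ with $q_*=q$ and a direction $\mathbf H$ with $|\mathbf H|_E=1$ such that every scheme $\Phi$ with $m$ rounds satisfies*
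$$|\Phi'(\mathbf U^*)\mathbf H|_E\ge\varepsilon_m .$$
*The problem can be taken to be a rank-one least squares approximation with $n_i=m+2$. Alternatively, one may prescribe any $\mathbf U^*\in\mathcal U$ with $r_{i-1}n_ir_i\ge r_{i-1}^2+r_i^2+m+1$ for all $i$, and take $J$ quadratic with global minimizer $\tau(\mathbf U^*)$.*

Before giving the proof, we record three consequences.

1. For $d=2$ we have $\mu=q$ and $\rho^2=(1-\sqrt{1-q^2})/(1+\sqrt{1-q^2})$. This is the classical rate of one optimally overrelaxed sweep, which takes two rounds (cf. [13]). No scheme has a better worst-case rate.

2. By (3.1), $\rho\to q$ as $d\to\infty$. Hence the best bound valid for all orders is exactly $2q^m/(1+q^{2m})$.

3. For $q\ge1/2$ and $\varepsilon\le1/2$, the worst-case number of rounds needed to reduce the linearized error by $\varepsilon$ is, up to absolute constants,
$$\min\Big\{\frac1{1-q},\ \sqrt{\frac d{1-q}}\Big\}\,\log\frac1\varepsilon .$$
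Indeed, $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for $\kappa=(1+\mu)/(1-\mu)$. Inequality (3.1) gives
$$\tfrac13\gamma\min(\gamma,d)\le\gamma\,\frac{1+(d-1)\gamma}{\gamma+d-1}\le\kappa\le\gamma^2,$$
and also $\kappa\ge\gamma\ge3$. By (3.3), we further have $\kappa=\langle K_+v,v\rangle/\langle K_-v,v\rangle\le\|K_+\|\,\|K_-^{-1}\|\le d\gamma$.

### 3.2. The upper bound

We show that the bounds (3.2) extend from $K_+$ to every block matrix with Gauss–Seidel factor at most $q$.

LEMMA 3.4. *If $q_*\le q$, then the spectrum of $N=\sum_{i=1}^d\omega_iQ_i$ lies in $[1-\mu,1+\mu]$.*

*Proof.* In the coordinates of Section 2.3, $N=\Omega G$, with $\Omega$ acting blockwise. Fix a sign $s\in\{1,-1\}$ and let
$$a_i=\frac{1+s\mu}{\omega_i}=\frac{1-q^2}{(1-s\mu)\Delta_i}.$$
We have to prove that
$$\Psi:=s\Big(\sum_{i=1}^da_i\|x_i\|^2-\langle Gx,x\rangle\Big)\ge0\qquad\text{for all }x.$$

Write $x=(I-C^T)y=y-qw$, where $w=q^{-1}C^Ty$. The matrix $q^{-1}C^T$ is a strictly upper block triangular contraction. Hence $w_d=0$, and $(w_k,\dots,w_d)$ is the image of $(y_{k+1},\dots,y_d)$ under a contraction. Therefore
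$$g_k:=\sum_{i>k}\|y_i\|^2-\sum_{i\ge k}\|w_i\|^2\ge0,\qquad k=1,\dots,d-1.$$

Let $\nu_0=1$. For real numbers $\nu_1,\dots,\nu_d$, define
$$\phi_i(y_i,w_i)=a_i\|y_i-qw_i\|^2-\nu_{i-1}\|y_i\|^2+(\nu_i-1+q^2)\|w_i\|^2 .$$
The value of $\nu_d$ is immaterial, since $w_d=0$. By (2.3) and summation by parts,
$$\Psi=\sum_{i=1}^ds\,\phi_i(y_i,w_i)+\sum_{k=1}^{d-1}s(\nu_k-\nu_{k-1})\,g_k. \tag{3.4}$$
We will choose the $\nu_i$, independently of $G$, so that every term is nonnegative.

To find them, consider the scalar case $G=K_+$. There $w_i=y_{i+1}$ for $i<d$, and all $g_k$ vanish. By (3.2), the tridiagonal form $\sum_is\phi_i(y_i,y_{i+1})$, with $y_{d+1}=0$, is positive semidefinite. We complete squares in it.

Suppose that $\nu_1,\dots,\nu_{i-1}$ have been chosen such that
$$s\phi_k(y_k,w_k)=c_k\|y_k-t_kw_k\|^2,\qquad c_k>0, \tag{3.5}$$
for all $k<i$. Given $y_i,\dots,y_d$, these squares vanish for suitable $y_{i-1},\dots,y_1$. Thus the remaining form $\sum_{k\ge i}s\phi_k(y_k,y_{k+1})$ is positive semidefinite as well. Its coefficient of $y_i^2$ is
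$$c_i=s(a_i-\nu_{i-1}).$$
If $i<d$, its coefficient of $y_iy_{i+1}$ is $-2sa_iq\ne0$, which forces $c_i>0$. We can then define $\nu_i$ by
$$(a_i-\nu_{i-1})(a_iq^2+\nu_i-1+q^2)=a_i^2q^2, \tag{3.6}$$
and (3.5) holds for $k=i$. For $i=d$ we obtain $c_d\ge0$, and $s\phi_d(y_d,0)=c_d\|y_d\|^2$.

These are identities between coefficients, so they also hold for vector arguments. Hence the first sum in (3.4) is nonnegative for every $G$.

It remains to show that $s(\nu_i-\nu_{i-1})\ge0$ for $i<d$. From (3.6),
$$c_i\cdot s(\nu_i-\nu_{i-1})=\nu_{i-1}^2-(1-q^2)(1+a_i)\nu_{i-1}+(1-q^2)a_i. \tag{3.7}$$
For $i=1$ the right-hand side equals $q^2$. For $1<i<d$ we have $\Delta_i=1+q^2$, so (3.1) gives $1/\gamma\le a_i\le\gamma$. Equivalently, $|1-a_i|\le q(1+a_i)$. As a polynomial in $\nu_{i-1}$, the right-hand side of (3.7) then has the discriminant
$$(1-q^2)\big[(1-a_i)^2-q^2(1+a_i)^2\big]\le0 .$$
It is therefore nonnegative. Since $c_i>0$, the second sum in (3.4) is nonnegative too. □

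*Proof of Theorem* 3.3(i). The *corrected Jacobi step*
$$F(\mathbf U)=\mathbf U+\sum_{i=1}^d\omega_i\big(S_i(\mathbf U)-B_i(\mathbf U)\big) \tag{3.8}$$
is a scheme with one round, and its derivative induces $I-N$. Following [3], let $\Phi_0=\mathrm{id}$, $\Phi_1=F$ and
$$\Phi_{\ell+1}=\theta_\ell\,F\circ\Phi_\ell+(1-\theta_\ell)\Phi_{\ell-1},\qquad\theta_\ell=\frac{2T_\ell(1/\mu)}{\mu\,T_{\ell+1}(1/\mu)} .$$
By the Chebyshev recurrence, $\Phi_m'(\mathbf U^*)$ induces $T_m((I-N)/\mu)/T_m(1/\mu)$. The operator $N$ is self-adjoint on $\mathcal H$, so Lemma 3.4 bounds the norm by $\varepsilon_m$. □

### 3.3. The lower bound

We first show that arbitrary Gram matrices occur in TT problems.

LEMMA 3.5. *Let $G_0,\dots,G_m$ be positive definite $d\times d$ matrices with unit diagonal. In each of the two settings of Theorem* 3.3(ii) *there is a problem with the following properties.*

(i) *The space $\mathcal H$ contains mutually orthogonal subspaces $\mathcal H_0,\dots,\mathcal H_m$, where $\mathcal H_\alpha$ is a copy of $\mathbb R^d$ with the inner product $\langle G_\alpha\cdot,\cdot\rangle$.*

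(ii) *On $\mathcal H_\alpha$ we have $\Pi_i=0$ and $P_i=e_ie_i^TG_\alpha$.*

(iii) *The ALS factor is the largest of the Gauss–Seidel factors of the $G_\alpha$.*

*Proof.* For the least squares problem, let $f,f_0,\dots,f_m$ be an orthonormal basis of $\mathbb R^{m+2}$, and let $\mathbf U^*=(f,\dots,f)$. Let $\mathbf F_{ik\alpha}$ arise from $f^{\otimes d}$ by replacing the factors $i$ and $k$ with $f_\alpha$. Set
$$J(\mathbf X)=\tfrac12\|\mathbf X-\mathbf Y\|_F^2,\qquad\mathbf Y=f^{\otimes d}-\sum_{\alpha}\sum_{i<k}(G_\alpha)_{ik}\,\mathbf F_{ik\alpha}.$$
For $\mathbf U_i=(1+s_i)f+\sum_\alpha x_i^\alpha f_\alpha$, we find, up to terms of third order,
$$j(\mathbf U)-j(\mathbf U^*)=\frac12\Big(\sum_is_i\Big)^2+\frac12\sum_\alpha\langle G_\alpha x^\alpha,x^\alpha\rangle .$$
The kernel of this form is $T\mathcal M$. Every point near $\mathbf U^*$ is equivalent to a nearby point with $s_2=\dots=s_d=0$, and on that subspace the form is positive definite. So $\mathbf U^*$ is a local minimizer satisfying (MA).

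The coordinates $x^\alpha$ define $\mathcal H_\alpha$. The orthogonal complement of these spaces is a line, which equals $\mathcal B_i$ for all $i\ge2$ and is annihilated by $E$. This gives (i)–(iii).

Now let $\mathbf U^*$ be prescribed. The spaces $\mathcal H$, $\mathcal V_i$ and $\mathcal B_i$ do not depend on $J$. With $\mathcal B_{d+1}=\{0\}$, the dimension assumption allows a splitting
$$\mathcal V_i=\mathcal B_i\oplus\mathcal Z_i\oplus\mathcal Y_i,\qquad\dim\mathcal Y_i=m+1,\qquad\mathcal B_{i+1}\subseteq\mathcal B_i\oplus\mathcal Z_i .$$
By Proposition 2.2, $\mathcal H$ is the direct sum of all $\mathcal Z_i$ and $\mathcal Y_i$. By induction, $\mathcal B_i\subseteq\mathcal Z_1+\dots+\mathcal Z_{i-1}$.

Choose a basis $(y_i^\alpha)_{\alpha=0}^m$ of each $\mathcal Y_i$, and let $\mathcal H_\alpha$ be the span of $y_1^\alpha,\dots,y_d^\alpha$. Define an inner product on $\mathcal H$ in which these $d$ vectors have the Gram matrix $G_\alpha$, and in which $\mathcal H_0,\dots,\mathcal H_m,\mathcal Z_1,\dots,\mathcal Z_d$ are mutually orthogonal. Then $\mathcal W_i=\mathcal Z_i\oplus\mathcal Y_i$, and $G$ is the direct sum of the $G_\alpha$ and an identity. Thus (i)–(iii) hold for this inner product.

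Finally, $\tau'(\mathbf U^*)$ embeds $\mathcal H$ into the tensor space. Extend the inner product to that space, and let $J(\mathbf X)$ be half the squared distance from $\mathbf X$ to $\tau(\mathbf U^*)$. Then $j''(\mathbf U^*)$ induces the chosen inner product on $\mathcal H$. □

*Proof of Theorem* 3.3(ii). Consider the segment
$$G(t)=\frac{1+t}2K_++\frac{1-t}2K_-,\qquad-1\le t\le1.$$
By Lemma 3.2 and the convexity of condition (2.4), each $G(t)$ is positive definite with Gauss–Seidel factor at most $q$. The factor equals $q$ for $t=1$. By (3.3), the vector $x(t)=v/(1+t\mu)$ satisfies
$$G(t)x(t)=u,\qquad\|x(t)\|_{G(t)}^2=\frac1{1+t\mu},$$
where $\|x\|_G^2=\langle Gx,x\rangle$.

Let $p$ be a noncommutative polynomial of degree at most $m$ with constant term $I$. Evaluate it at $P_i=e_ie_i^TG(t)$ and $\Pi_i=0$, and call the result $p_t$. The vectors $P_ix(t)=u_ie_i$ do not depend on $t$, and every further factor is affine in $t$. Hence
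$$p_t\,x(t)=x(t)-z(t),$$
where $z$ is a vector polynomial of degree at most $m-1$. Taking the $G(t)$-inner product with $x(t)$ and applying the Cauchy–Schwarz inequality gives
$$\frac{\|p_t\,x(t)\|_{G(t)}}{\|x(t)\|_{G(t)}}\ge|\chi(t)|,\qquad\chi(t)=1-(1+t\mu)\langle z(t),u\rangle. \tag{3.9}$$
The scalar polynomial $\chi$ has degree at most $m$, and $\chi(-1/\mu)=1$.

Let $t_\alpha=\cos(\alpha\pi/m)$ for $\alpha=0,\dots,m$. Let $\lambda_\alpha$ be the value at $-1/\mu$ of the $\alpha$-th Lagrange polynomial for these nodes. The $\lambda_\alpha$ alternate in sign, and $T_m(t_\alpha)=(-1)^\alpha$. Interpolating $T_m$ and $\chi$ therefore yields
$$\sum_\alpha|\lambda_\alpha|=T_m(1/\mu)=\frac1{\varepsilon_m},\qquad\sum_\alpha\lambda_\alpha\chi(t_\alpha)=1.$$

Apply Lemma 3.5 with $G_\alpha=G(t_\alpha)$. The resulting problem has $q_*=q$. In each $\mathcal H_\alpha$ take the positive multiple of $x(t_\alpha)$ with squared norm $\varepsilon_m|\lambda_\alpha|$, and let $\mathbf H$ represent the sum of these vectors. Then $|\mathbf H|_E=1$, and neither the problem nor $\mathbf H$ depends on the scheme.

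For any scheme $\Phi$ with $m$ rounds, the same polynomial $p$ acts on all $\mathcal H_\alpha$. By (3.9) and Jensen's inequality,
$$|\Phi'(\mathbf U^*)\mathbf H|_E^2\ge\sum_\alpha\varepsilon_m|\lambda_\alpha|\,\chi(t_\alpha)^2\ge\Big(\varepsilon_m\sum_\alpha|\lambda_\alpha\chi(t_\alpha)|\Big)^2\ge\varepsilon_m^2 .\qquad\square$$

### 3.4. Local convergence of the nonlinear iteration

The coefficients $\theta_\ell$ tend to $1+\rho^2$. Using this limit throughout gives a stationary method.

> **Algorithm 1** Parallel ALS with bond corrections
>
> **Require:** a bound $q\in(0,1)$ for the ALS factor, and $\mathbf U^{(-1)}=\mathbf U^{(0)}$
>
> **for** $\ell=0,1,2,\dots$ **do**, simultaneously for $i=1,\dots,d$:
>
> 1. At $\mathbf U^{(\ell)}$, compute the solution $\hat{\mathbf U}_i$ of the $i$-th micro-problem and the solution $\hat A_i$ of the $i$-th bond problem, with $\hat A_1=1$.
> 2. Set $\mathbf U_i^{(\ell+1)}=\mathbf U_i^{(\ell)}+(1+\rho^2)\,\omega_i\big(\hat{\mathbf U}_i-\hat A_i\mathbf U_i^{(\ell)}\big)+\rho^2\big(\mathbf U_i^{(\ell)}-\mathbf U_i^{(\ell-1)}\big)$.

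In place of the normalization operators of [14], we use a standard fact about manifolds of fixed points.

LEMMA 3.6. *Let a $C^1$ map $\Gamma$ fix all points of a submanifold $\mathcal N$ near $z^*\in\mathcal N$. Suppose that the map induced by $\Gamma'(z^*)$ modulo $T_{z^*}\mathcal N$ has spectral radius less than $\sigma<1$. Then all iterations started near $z^*$ converge to a point of $\mathcal N$, with error $O(\sigma^\ell)$.*

*Proof.* Choose local coordinates $(\xi,\eta)$ with $\mathcal N=\{\eta=0\}$, and a norm in which the induced map has norm less than $\sigma$. Since $\Gamma(\xi,0)=(\xi,0)$, the mean value theorem gives
$$\|\eta_{\ell+1}\|\le\sigma\|\eta_\ell\|,\qquad\|\xi_{\ell+1}-\xi_\ell\|\le c\|\eta_\ell\|$$
in a neighborhood of $z^*$. The increments are geometrically summable. For starting points close enough to $z^*$, the iterates therefore stay in the neighborhood and converge as claimed. □

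THEOREM 3.7. *Assume* (MA) *and $q_*\le q$. For $\mathbf U^{(0)}$ close enough to $\mathbf U^*$, the iterates of Algorithm* 1 *converge to a point of $\mathcal M$, and*
$$\limsup_{\ell\to\infty}\|\tau(\mathbf U^{(\ell)})-\tau(\mathbf U^*)\|^{1/\ell}\le\rho<q .$$

*Proof.* With $F$ from (3.8), the algorithm iterates the map
$$\Gamma(\mathbf U,\mathbf V)=\big((1+\rho^2)F(\mathbf U)-\rho^2\mathbf V,\ \mathbf U\big).$$
It fixes the diagonal $\mathcal N$ of $\mathcal M\times\mathcal M$. On $T\mathcal M\times T\mathcal M$ modulo the tangent space of $\mathcal N$, its derivative acts as multiplication by $\rho^2$.

The remaining eigenvalues are those on $\mathcal H\times\mathcal H$. They solve
$$\zeta^2-(1+\rho^2)\lambda\zeta+\rho^2=0,$$
where $\lambda$ is an eigenvalue of $I-N$. By Lemma 3.4, $\lambda$ is real and $(1+\rho^2)|\lambda|\le2\rho$. Hence $|\zeta|=\rho$.

Lemma 3.6 now gives convergence. The limit satisfies (MA) with the same ALS factor, so the lemma applies there for every $\sigma\in(\rho,1)$. This gives the rate. □

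## 4. Simpler variants of the iteration

### 4.1. Omitting the bond steps or the momentum

The nonlinear Jacobi method with damping $\omega$ is the map $\mathbf U\mapsto\mathbf U+\omega\sum_i(S_i(\mathbf U)-\mathbf U)$. Its linearization is $I-\omega P$, where $P=\sum_iP_i$. We have $0<P\le dI$. The value $d$ is always an eigenvalue, because the direction that rescales the tensor lies in every $\mathcal V_i$.

By Lemma 3.6, the method converges locally under (MA) for $0<\omega<2/d$. Its linearization is unstable for $\omega>2/d$. Acceleration does not remove this dependence on the order.

PROPOSITION 4.1. *For every $d\ge3$ there is a least squares problem with $q_*=0$ that has the following properties. For every $\omega$, the spectral radius of $I-\omega P$ is at least $(d-2)/(d+2)$. Every polynomial $p$ with $p(0)=1$ and $|p(P)|_E\le1/2$ has degree greater than $\sqrt{d-2}/3$.*

*Proof.* Take $n_i=d-1$ and
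$$\mathbf Y=\sum_{a=1}^{d-1}e_a\otimes e_1^{\otimes(a-1)}\otimes e_2^{\otimes(d-1-a)}\otimes e_a .$$
The first and last factors show that all TT ranks equal $d-1$. Let $J(\mathbf X)=\frac12\|\mathbf X-\mathbf Y\|_F^2$ and $\tau(\mathbf U^*)=\mathbf Y$. Then (MA) holds, and $\tau'(\mathbf U^*)$ embeds $\mathcal H$ isometrically into the tensor space.

Each $\mathcal V_i$ is spanned by standard basis tensors. They are those whose factors before position $i$ agree with one summand of $\mathbf Y$, and whose factors after position $i$ agree with a possibly different summand. Hence the $P_i$ commute, and $E=0$.

The basis tensor $e_{d-1}\otimes e_1^{\otimes(a-1)}\otimes e_2^{\otimes(d-1-a)}\otimes e_a$ lies in $\mathcal V_i$ for $i\le a+1$ and is orthogonal to $\mathcal V_i$ otherwise. So $2,3,\dots,d$ are eigenvalues of $P$. This proves the first claim.

For the second we use the argument of [11]. Suppose that $p$ has degree $m\le\sqrt{d-2}/3$ and that $|p|\le1/2$ at $2,\dots,d$. Let $b$ be the maximum of $|p|$ on $[2,d]$. Markov's inequality gives $|p'|\le2m^2b/(d-2)\le2b/9$ on this interval. Hence $b\le1/2+b/9$, that is, $b\le9/16$. By the extremal property of $T_m$,
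$$|p(0)|\le b\,T_m\Big(1+\frac4{d-2}\Big)\le\frac9{16}\cosh\frac{\sqrt8}3<1,$$
a contradiction. □

The momentum term is less essential. Condition (2.4) places the spectrum of $G$ in $[1/\gamma,\gamma]$. By Lemma 3.6, the step (3.8) with a common weight $0<\omega<2/\gamma$ therefore converges locally for every $d$. In particular, no damping is needed if $q<1/3$.

These constants cannot be increased uniformly in $d$. Lemma 3.5 realizes the Gram matrix $K_+$, and with $\mathbf 1=(1,\dots,1)$ its largest eigenvalue is at least
$$\frac d{\langle K_+^{-1}\mathbf 1,\mathbf 1\rangle}=\frac d{1+(d-1)/\gamma}\longrightarrow\gamma\qquad(d\to\infty).$$

### 4.2. Communication between neighbors only

So far we have counted local solves and ignored their assembly. For a quadratic functional whose data are given in the TT format, the $i$-th local problem is assembled from two partial contractions, over the components to the left and to the right of $i$. The usual way to refresh them is a pass along the whole train.

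One may instead assign a processor to each component, and let it extend the contractions it has received and hand them to its neighbors once per round. Processor $i$ then sees the outdated point
$$\mathbf U^{[\ell,i]}=\big(\mathbf U_k^{(\ell-|i-k|)}\big)_{k=1}^d,$$
where $\mathbf U^{(\ell)}=\mathbf U^{(0)}$ for $\ell\le0$. We consider the iteration
$$\mathbf U^{(\ell+1)}=\mathbf U^{(\ell)}+\omega\sum_{i=1}^d(S_i-B_i)(\mathbf U^{[\ell,i]}),\qquad\omega=\frac{1-q^2}{1+q^2}. \tag{4.1}$$

THEOREM 4.2. *Assume* (MA) *and $q_*\le q$, and let $\bar\mu=2q/(1+q^2)$. Then* (4.1) *converges locally to a point of $\mathcal M$, at an r-linear rate of at most $\bar\mu^{1/d}$. If, in addition,*
$$|Q_iQ_k|_E\le b\,\vartheta^{|i-k|}\qquad(i\ne k)$$
*for some $b>0$ and $0<\vartheta<1$, then the rate is bounded by a number less than one that depends only on $q$, $b$ and $\vartheta$.*

*Proof.* We apply Lemma 3.6 to the map that advances the last $d$ iterates. It fixes the constant histories in $\mathcal M$. The linearized recursion is
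$$\mathbf H_i^{(\ell+1)}=\mathbf H_i^{(\ell)}-\omega Q_i\sum_k\mathbf H_k^{(\ell-|i-k|)} .$$
The parts $\Pi_i\mathbf H_i^{(\ell)}$ are constant for $\ell\ge0$. By Proposition 2.2, some element of $T\mathcal M$ has these same parts. After subtracting it, we are left for $\ell\ge d-1$ with the recursion
$$x_i^{(\ell+1)}=x_i^{(\ell)}-\omega\sum_kG_{ik}x_k^{(\ell-|i-k|)},\qquad x_i^{(\ell)}\in\mathcal W_i .$$
It thus suffices to bound its characteristic roots. Each nonzero root $\zeta$ is an eigenvalue of $R(1/\zeta)$, where
$$R(z)=I-\omega\big(z^{|i-k|}G_{ik}\big)_{i,k}.$$

Let $c=q^2/(1-q^2)$ and $D_z=\operatorname{diag}(z,z^2,\dots,z^d)$, acting blockwise. Since $1-\omega=2c\omega$,
$$R(z)=-\omega\big[D_z(L-cI)D_z^{-1}+D_z^{-1}(L-cI)^TD_z\big].$$
For $|z|=1$ the matrix $D_z$ is unitary, so (2.4) gives $\|R(z)\|\le\bar\mu$. As $R$ is a polynomial of degree at most $d-1$, the maximum principle yields
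$$\|R(z)\|\le\bar\mu\max(1,|z|)^{d-1}\qquad\text{for all }z\in\mathbb C.$$
The inequality $|\zeta|\le\|R(1/\zeta)\|$ now implies first $|\zeta|<1$, and then $|\zeta|^d\le\bar\mu$.

Under the decay assumption, let $|z|=h$ with $1<h<1/\vartheta$. Comparing $R(z)$ with $R(z/h)$, diagonal by diagonal, gives
$$\|R(z)\|\le\bar\mu+2b\sum_{k\ge1}\vartheta^k(h^k-1).$$
The right-hand side is less than $1/h$ for some $h>1$ depending only on $q$, $b$ and $\vartheta$. By the maximum principle, the same bound holds for $|z|\le h$. This excludes roots with $|\zeta|\ge1/h$.

The proof concludes as for Theorem 3.7. □

Without the decay assumption, an exponent of order $1/d$ cannot be avoided for (4.1). Use Lemma 3.5 to realize $G=I+q(e_1e_d^T+e_de_1^T)$, whose Gauss–Seidel factor is $q$. The characteristic roots then include the solutions of $\zeta^d=(1-\omega)\zeta^{d-1}+\omega q$. The positive solution satisfies $\zeta\ge(\omega q)^{1/d}$.

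## 5. Conclusions and perspectives

Under the main assumption of [14], the order $d$ and a bound $q$ on the ALS factor determine exactly how much $m$ rounds of local solves can reduce the linearized error in the worst case. Solving the $d$ micro-problems one after another is not needed to obtain the rate $q$. One simultaneous round with bond corrections and momentum achieves it, and no scheme in the sense of Definition 3.1 improves on it uniformly in the order and the mode sizes.

The lower bound does not cover methods that access the Hessian in other ways, such as Newton's method. It also needs component spaces whose dimension grows with the number of rounds. On the algorithmic side, the optimal coefficients require a bound on $q_*$, and an adaptive choice remains to be analyzed.

Proposition 2.2 uses the fact that every component is updated directly after a neighbor with which it shares a bond. In a branching tree format this is impossible without repeated updates. The optimal parallel rate in the Tucker and hierarchical formats is therefore a separate question.
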